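\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\capm}{\mathsf{cap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounds on the Size Exponent of\\ Euclidean Universal Weak Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal weak coreset (Jaiswal and Kumar, 2023) includes a set $J$ of candidate centers that is built before the target clustering is known and contains an $\alpha$-approximate choice of centers for it. We study how $|J|$ must grow with $k$ in Euclidean spaces of unrestricted dimension, where $\alpha$ is fixed, centers may lie anywhere, and a candidate may serve several clusters. Known constructions average sampled points. For $k$-means, this argument gives the factor $1+\veps$ with about $k^{1/\veps}$ candidates. We show that the exponent can be halved, up to an additive constant, and cannot be divided by more than $e$: for every fixed $\veps\le 1/e$ and large $k$, the optimal size lies between $k^{1/(e\veps)}$ and $O(k^{1/(2\veps)+5/2})$. The same bounds hold for $k$-median with $2\veps+\veps^2$ in place of $\veps$. For $k$-means we also show that $3/2$ is the exact threshold for subquadratic size, and that the optimal size is $\Theta(k^2)$ for every $\alpha\in(13/9,3/2)$. The construction runs stochastic localization before it samples. It also halves, up to an additive constant, the exponent in Maurey's bound for covering the convex hull of $m$ unit vectors by balls of a fixed radius.
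\end{abstract}

\section{Introduction}
In the Euclidean $k$-median ($z=1$) and $k$-means ($z=2$) problems, a set $X\subset\R^d$ has to be split into clusters $X_1,\dots,X_k$ with centers $c_1,\dots,c_k\in\R^d$ so that $\sum_i\sum_{x\in X_i}\|x-c_i\|^z$ is small. Applications often restrict the clusters, for instance by their sizes or by the mix of groups inside them. A point may then be unable to use its nearest center, and the best centers depend on the restriction.

Jaiswal and Kumar~\cite{jk23} proposed \emph{universal weak coresets} as a summary that can be computed before the restriction is known. Such a summary has two parts. A set $J$ of candidate centers contains, for any target clustering and with high probability, centers whose cost is within a factor $\alpha$ of the best centers for that clustering. A weighted set $S$ is used to compare the choices from $J$. For Euclidean inputs and $\alpha=1+\veps$, their set $S$ has size $\mathrm{poly}(k/\veps)$ and their set $J$ has size $(k/\veps)^{O(1/\veps)}$. So for small $\veps$ the size of the summary is governed by the exponent of $k$ in $|J|$. This exponent is our subject.

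It helps to recall where the exponent comes from. The average of $t$ independent points from a cluster of variance $V$ is at expected squared distance exactly $V/t$ from the mean of the cluster~\cite{pis81,iki94}. It is therefore a $(1+1/t)$-approximate center for $k$-means. One draws a pool of roughly $k$ points that meets the unknown clusters and lists the averages of all $t$-tuples from the pool. Even if every other loss is removed, this argument needs $k^2$ candidates to get below the factor $2$, $k^3$ candidates to get below $3/2$, and $k^{1/\veps}$ candidates to reach $1+\veps$.

\paragraph{Going below the sampling exponent}
We show that none of these three counts is optimal, and we bound how far each can be improved. Our construction first runs a random process that reweights the pool. The process supplies its own estimate of the mean of the cluster. Whenever this estimate is poor, the process can be steered towards the cluster, and the points of the cluster then become easier to sample. An exact identity shows that this saving pays for the probability of the steering. We thus obtain a second estimate, about as accurate as the sample average, almost for free. Combining the two halves the squared error.

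\medskip
\noindent\underline{Informal result}: {\it Fix $\alpha$ and let $k$ grow. In the worst case over Euclidean $k$-means inputs of any dimension, the number of candidates needed is as follows. The first and last rows also hold for $k$-median, with the factor $\sqrt\alpha$ in place of $\alpha$.}

\begin{center}
\begin{tabular}{llll}
\toprule
Factor $\alpha$ & Sampling argument & Upper bound & Lower bound\\
\midrule
$\alpha>2$ & $k$ & $O(k)$ & $k$\\
$3/2<\alpha<2$ & $k^2$ & $O(k^{t})$ for any $t>\frac1{\alpha-1}$ & $k^{1+\Omega(1)}$\\
$13/9<\alpha<3/2$ & $k^3$ & $O(k^2)$ & $\Omega(k^2)$\\
$1+\veps$, $\veps\le 1/e$ & about $k^{1/\veps}$ & $O(k^{1/(2\veps)+5/2})$ & $k^{1/(e\veps)}$\\
\bottomrule
\end{tabular}
\end{center}

The last row determines the leading constant of the exponent within a factor $e/2<1.36$. We do not close this gap. All our bounds concern size, and we make no claim about construction time. The lower bounds are unconditional and allow candidates anywhere in $\R^d$.

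\paragraph{Related work}
Lists of centers that work for an arbitrary target clustering appear in the work of Ding and Xu~\cite{dx15}. Bhattacharya, Jaiswal and Kumar~\cite{bjk18} obtained lists of $2^{\tilde O(k/\veps)}$ center tuples for $k$-means and $2^{\tilde O(k/\veps^{O(1)})}$ for $k$-median. They also proved a lower bound of $2^{\tilde\Omega(k/\sqrt\veps)}$ for $k$-means, which gives $|J|\ge2^{\tilde\Omega(1/\sqrt\veps)}$. The Euclidean set $J$ of~\cite{jk23} comes from the single-round sampling algorithm of~\cite{gjk19,bgjk20}, and the set $S$ comes from~\cite{focs22}. Recent conditional lower bounds~\cite{ckss26,km26} show that the running time of approximation schemes must be exponential in nearly $k/\veps$. A related question about list size has been studied for list-decodable mean estimation~\cite{cckl25}. None of these results bounds the leading constant in the exponent of $|J|$ from both sides.

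Our random process is Eldan's stochastic localization~\cite{eld13}. It has been used before to decompose a measure into simpler pieces at a small cost in entropy~\cite{eld18,em22}. What we add is a way to charge that cost to the samples drawn afterwards. The passage from means to clusterings uses $D^z$-sampling with approximate centers as proxies for nearby points, as in~\cite{bjk18,gjk19}, and Weiszfeld's reweighting~\cite{wei37}. Our main lower bound uses a random spherical code in the style of Shannon~\cite{sha59}. The quadratic lower bound uses the standard basis, as does the lower bound in~\cite{bjk18}.

\paragraph{Organization}
Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:app} derives the table above and the bound for convex hulls. Two reductions used in the construction are proved in the appendix.

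\section{Candidate Sets}\label{sec:def}
An instance consists of a finite set $X\subset\R^d$, weights $w:X\to\R_{>0}$ and an integer $k$. Throughout, $z\in\{1,2\}$. An \emph{assignment} is a map $\sigma:X\times[k]\to\R_{\ge0}$ with $\sum_i\sigma(x,i)=w(x)$ for all $x$. For $C=(c_1,\dots,c_k)$, let
\[
\cost_z(\sigma,C)=\sum_{i=1}^k\sum_{x\in X}\sigma(x,i)\,\|x-c_i\|^z,
\qquad
\opt_z(\sigma)=\min_{C\in(\R^d)^k}\cost_z(\sigma,C).
\]

\begin{definition}[$\alpha$-candidate set]
A set $J\subset\R^d$ is \emph{$\alpha$-good} for $\sigma$ if some $C\in J^k$ has $\cost_z(\sigma,C)\le\alpha\cdot\opt_z(\sigma)$. An \emph{$\alpha$-candidate set} for an instance is a random set $J$ such that, for each assignment $\sigma$, it is $\alpha$-good for $\sigma$ with probability at least $0.99$. Let $N_z(k,\alpha)$ be the least $N$ such that every instance with $k$ clusters, in every dimension, has an $\alpha$-candidate set with at most $N$ points.
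\end{definition}

This is property~(A) of a universal weak coreset~\cite[Definition~1]{jk23} with facility set $\R^d$, and with the additive $\veps$ absorbed into $\alpha$. We count locations, so the entries of $C$ need not be distinct. A lower bound on $N_z$ is a lower bound on the size of a universal weak coreset. Conversely, any $J$ can be completed to a universal weak coreset by a weighted set $S$ of size $\mathrm{poly}(k/\veps)\log|J|$~\cite[Theorem~4]{jk23}. Clearly $N_z(k,\alpha)\ge k$, as $k$ singleton clusters show.

For a finitely supported distribution $\nu$ on $\R^d$, we write $\theta=\E_\nu x$ for its mean and $V=\E_\nu\|x-\theta\|^2$ for its variance. We use three elementary facts.
\begin{enumerate}
\item[(F1)] For every $y$, we have $\E_\nu\|x-y\|^2=V+\|y-\theta\|^2$.
\item[(F2)] Conditioning on an event $T$ of probability $p$ moves the mean by a vector of squared norm at most $(1-p)V/p$. (Apply Cauchy--Schwarz to $\E_\nu[(x-\theta)(\mathbf 1_T-p)]$.)
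\item[(F3)] If two distributions have a coupling with $\E\|x-x'\|^2\le\Delta^2$, then their means are within distance $\Delta$, and so are the square roots of their variances.
\end{enumerate}

\section{Candidate Set Construction}\label{sec:construction}
The trade-offs that we achieve are described by the following pairs. Here $t$ is the exponent of the size and $\lambda$ is the relative squared error.

\begin{definition}
A pair $(t,\lambda)$ is \emph{admissible} if one of the following holds:
\begin{enumerate}
\item[(I)] $t\ge1$ is real and $\lambda=1/t$;
\item[(II)] $t=2$ and $\lambda=4/9$;
\item[(III)] $t\ge3$ is an integer and $\lambda=1/(2t-3)$.
\end{enumerate}
\end{definition}

Averaging $t$ samples corresponds to (I) with $t$ an integer. We first show how to guess the mean of an unknown distribution on a known set of points. We then build $J$ from independent guesses.

\medskip
\noindent{\bf Guessing a mean at a known scale:}
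The next lemma is the main step.

\begin{lemma}\label{lem:fixed}
Let $(t,\lambda)$ be admissible and $\eta\in(0,1]$. There is $p_0=p_0(t,\eta)>0$ with the following property. For every set $P\subset\R^d$ of $m$ points and every $\rho>0$, there is a random point $y$ such that every distribution $\nu$ on $P$ with $V\le\rho^2$ satisfies
\[
\Pr\left[\|y-\theta\|^2\le\lambda V+2\eta\rho^2\right]\ge p_0\,m^{-t}.
\]
\end{lemma}

For $t=1$ a uniform point of $P$ works, since some $x\in P$ has $\|x-\theta\|^2\le V$. So assume $t>1$, and rescale so that $\rho=1$. Put $K=32/\eta^2$, and choose a real $q>1$ and an integer $n$ by
\[
(q,n)=(t,1)\ \text{in case (I)},\qquad (2,2)\ \text{in case (II)},\qquad (t-1,t-1)\ \text{in case (III)}.
\]
Given a continuous path $(g_\tau)_{\tau\ge0}$ in $\R^d$ with $g_0=0$, define
\[
Z_\tau=\sum_{x\in P}e^{\ip{g_\tau}{x}-\tau\|x\|^2/2},\qquad
\mu_\tau(x)=\frac{e^{\ip{g_\tau}{x}-\tau\|x\|^2/2}}{Z_\tau},\qquad
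a_\tau=\sum_{x\in P}\mu_\tau(x)\,x .
\]
Let $\bar a_\tau=\frac1\tau\int_0^\tau a_v\,dv$ and $h_\tau(x)=-\ln\mu_\tau(x)\ge0$. Stochastic localization is the law $\PP$ of the diffusion $g$ with drift $a_\tau$ and standard Brownian noise. The drift is bounded and Lipschitz in $g_\tau$, so the law is well defined. The point $y$ is generated as follows.
\begin{enumerate}
\item Choose an integer $j\ge1$ with probability $2^{-j}$, and run $\PP$ until time $\tau=jK$.
\item Draw $x_1,\dots,x_n$ independently from $\mu_\tau$. In case (III), draw the last point $x_n$ uniformly from $P$ instead.
\item Output $y=\big(x_1+\dots+x_n+(q-1)\bar a_\tau\big)/(n+q-1)$.
\end{enumerate}
This procedure does not depend on $\nu$. For the analysis, fix $\nu$ with $V\le1$ and write
\[
\xi_x=x-\theta,\qquad r_\tau=\theta-a_\tau,\qquad b_\tau=\theta-\bar a_\tau,\qquad
f_\tau(x)=\|\xi_x\|^2-V-2(q-1)\ip{\xi_x}{b_\tau}.
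\]
Then $\E_\nu f_\tau=0$, and the error of the output is
\begin{equation}\label{eq:err}
y-\theta=\frac{\xi_{x_1}+\dots+\xi_{x_n}-(q-1)b_\tau}{n+q-1}.
\end{equation}
Let $\QQ$ be the law of the steered process $dg_\tau=(a_\tau+q\,r_\tau)\,d\tau+dB_\tau$, where $B$ is a standard Brownian motion. Since $r$ is bounded, Girsanov's theorem shows that on paths up to time $\tau$,
\[
\frac{d\PP}{d\QQ}=e^{-R_\tau},\qquad
R_\tau=q\int_0^\tau\ip{r_v}{dB_v}+\frac{q^2}{2}\int_0^\tau\|r_v\|^2\,dv .
\]
One may read $R_\tau$ as the cost of the steering and $h_\tau(x)$ as the cost of then sampling $x$. The following lemma bounds the two costs together.

\begin{lemma}\label{lem:steer}
Let $s\in[0,2]$. With $\QQ$-probability at least $1/2$, there are an integer $j\ge1$ and a function $\tilde f:P\to\R$ such that, at time $\tau=jK$:
\begin{enumerate}
\item[(a)] $(q-1)\|b_\tau\|^2\le V+s+\eta$;
\item[(b)] $\E_\nu\tilde f=0$ and $\E_\nu|\tilde f-f_\tau|\le\eta$;
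\item[(c)] for all $x\in P$, \quad $j+R_\tau+q\,h_\tau(x)\le q\ln m+2qK+\frac{q\tau}{2}\big(\tilde f(x)-s\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula gives $dZ_\tau=Z_\tau\ip{a_\tau}{dg_\tau}$, so $d\ln Z_\tau=\ip{a_\tau}{dg_\tau}-\frac12\|a_\tau\|^2d\tau$. Hence, under $\QQ$,
\[
dh_\tau(x)=-\ip{x-a_\tau}{dB_\tau}+\Big(\tfrac12\|x-a_\tau\|^2-q\ip{x-a_\tau}{r_\tau}\Big)d\tau .
\]
Substitute $x-a_\tau=\xi_x+r_\tau$. In $R_\tau+q\,h_\tau(x)$ the stochastic integrals of $r$ cancel, and
\[
d\big(R_\tau+q\,h_\tau(x)\big)=-q\ip{\xi_x}{dB_\tau}
+\frac q2\Big(\|\xi_x\|^2-2(q-1)\ip{\xi_x}{r_\tau}-(q-1)\|r_\tau\|^2\Big)d\tau .
\]
Define
\[
\tilde f_\tau(x)=f_\tau(x)-\frac{2\ip{\xi_x}{B_\tau}}{\tau},\qquad
G_\tau=(q-1)\int_0^\tau\|r_v\|^2\,dv .
\]
Note that $\E_\nu\tilde f_\tau=0$. Since $h_0(x)=\ln m$ and $\int_0^\tau r_v\,dv=\tau b_\tau$, integration yields the identity
\begin{equation}\label{eq:identity}
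R_\tau+q\,h_\tau(x)=q\ln m+\frac{q\tau}{2}\big(\tilde f_\tau(x)+V\big)-\frac q2\,G_\tau .
\end{equation}

Let $j\ge1$ be the least integer with $G_{jK}\le(V+s+\eta)jK$. It exists almost surely. Otherwise, averaging \eqref{eq:identity} over $\nu$ and using $h\ge0$ would give $R_{iK}\le q\ln m-q\eta iK/2$ for all $i\ge1$. This has probability zero, because the nonnegative $\QQ$-martingale $e^{-R_\tau}$ has almost surely bounded paths. Put $\tau=jK$ and $\tilde f=\tilde f_\tau$.

Jensen's inequality gives $(q-1)\|b_\tau\|^2\le G_\tau/\tau$, which proves (a). By the minimality of $j$, and since $V+s+\eta\le4$,
\[
G_\tau\ge G_{\tau-K}\ge(V+s+\eta)(\tau-K)\ge(V+s+\eta)\tau-4K .
\]
Inserting this in \eqref{eq:identity} and using $q\eta\tau/2\ge j$ proves (c).

For (b), recall that $v\mapsto vB_{1/v}$ is a Brownian motion. Doob's $L^2$ inequality therefore gives $\E_\QQ\sup_{v\ge K}\ip{\xi_x}{B_v/v}^2\le4\|\xi_x\|^2/K$. It follows that
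\[
\E_\QQ\sup_{v\ge K}\E_\nu(\tilde f_v-f_v)^2\le16V/K\le\eta^2/2 .
\]
By Markov's inequality, the supremum is at most $\eta^2$ with probability at least $1/2$. On that event (b) holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Call an output \emph{successful} if $\|y-\theta\|^2\le\lambda V+2\eta$. Let $\psi_j$ be the conditional probability of success, given the choice of $j$ and the path up to time $jK$. We show that, for a suitable $s$, the index $j$ of Lemma~\ref{lem:steer} satisfies
\begin{equation}\label{eq:goal}
e^{-j-R_{jK}}\,\psi_j\ge e^{-2qK}m^{-t}.
\end{equation}
This suffices, because the probability of success is then
\[
\sum_{j\ge1}2^{-j}\,\E_\PP[\psi_j]
=\E_\QQ\Big[\sum_{j\ge1}2^{-j}e^{-R_{jK}}\psi_j\Big]\ge\tfrac12e^{-2qK}m^{-t}.
\]
Fix a path for which the conclusion of Lemma~\ref{lem:steer} holds, and drop the subscript $\tau$. Put $F=\tilde f+|\tilde f-f|$. Then $F\ge\tilde f$, $F\ge f$ and $\E_\nu F\le\eta$. A point with a small value of $F$ is both likely to be sampled, by (c), and useful in \eqref{eq:err}. In each case we exhibit one successful tuple whose probability is large enough for \eqref{eq:goal}.

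\emph{Case (I).} Take $s=\eta$, and choose $x_1$ with $F(x_1)\le\eta$. Since $h\ge0$ and $q=t>1$, part (c) gives $j+R+h(x_1)\le t\ln m+2qK$. By (a),
\[
\|\xi_{x_1}-(t-1)b\|^2=f(x_1)+V+(t-1)^2\|b\|^2\le\eta+V+(t-1)(V+2\eta)\le t(V+2\eta).
\]
Dividing by $t^2$ shows that the output is successful.

\emph{Case (II).} Take $s=V+\eta$. Let $\nu'$ be $\nu$ conditioned on the event $F\le s$, which has some probability $p>0$. Then, using (F2) for the second bound,
\[
\E_{\nu'}f\le\E_{\nu'}F\le\frac{\eta-(1-p)s}{p}=\eta-\frac{1-p}{p}V,
\qquad
\|\E_{\nu'}\xi_x\|^2\le\frac{1-p}{p}V .
\]
For independent $x_1,x_2\sim\nu'$, these bounds and (a) give
\[
\E\|\xi_{x_1}+\xi_{x_2}-b\|^2=2(\E_{\nu'}f+V)+2\|\E_{\nu'}\xi_x\|^2+\|b\|^2\le4V+4\eta .
\]
Dividing by $9$ shows that some pair in the support of $\nu'$ is successful. Both of its points have $\tilde f\le s$. Averaging (c) over the two points gives $j+R+h(x_1)+h(x_2)\le2\ln m+2qK$.

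\emph{Case (III).} Take $s=0$, and recall that $n=q=t-1$. Order $P$ by increasing $h$. Cut $\nu$ into $n$ consecutive parts of mass $1/n$, splitting atoms where necessary, so that $\nu=\frac1n(\nu_1+\dots+\nu_n)$. Draw $x_i\sim\nu_i$ independently. The sum $\sum_i\xi_{x_i}$ has mean zero and variance at most $nV$. By (a),
\[
\E\Big\|\sum_{i=1}^n\xi_{x_i}-(q-1)b\Big\|^2\le qV+(q-1)(V+\eta)\le(2q-1)(V+\eta).
\]
Since $n+q-1=2q-1=2t-3$, some tuple with each $x_i$ in the support of $\nu_i$ is successful. For $i<n$ the ordering gives $h(x_i)\le\E_{\nu_{i+1}}h$, and so $\sum_{i<n}h(x_i)\le q\,\E_\nu h$. Averaging (c) over $\nu$ now yields
\[
j+R+\sum_{i<n}h(x_i)\le(t-1)\ln m+2qK .
\]
The last point $x_n$ is drawn with probability $1/m$, and \eqref{eq:goal} follows.
\end{proof}

\noindent{\bf Removing the scale:}
The variance of a cluster is not known in advance, and it may range over many scales. However, at each scale only the non-isolated points of a net of $P$ matter. Their total number over all dyadic scales is $O(m)$, so guessing the scale costs only a constant factor. The proof is in Appendix~\ref{app:scale}.

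\begin{lemma}\label{lem:free}
Let $(t,\lambda)$ be admissible and $\eta>0$. There is $p_1=p_1(t,\eta)>0$ with the following property. For every set $P\subset\R^d$ of $m$ points, there is a random point $y$ such that every distribution $\nu$ on $P$ satisfies
$\Pr[\|y-\theta\|^2\le(\lambda+\eta)V]\ge p_1m^{-t}$.
\end{lemma}

\noindent{\bf Constructing $J$:}
Let $A$ be an optimal set of at most $k$ centers for the unconstrained problem. Let $D(x)$ be the distance from $x$ to $A$, and let $\Phi=\sum_xw(x)D(x)^z$. Let $\pi$ be the equal mixture of the uniform distribution on $A$ and the distribution $w(x)D(x)^z/\Phi$ on $X$. If $\Phi=0$, let $\pi$ be uniform on $A$. A \emph{trial} draws a pool $P$ of $O(k)$ independent points from $\pi$, and then draws one point $y$ using Lemma~\ref{lem:free}. The set $J$ consists of $A$ and the outcomes of $O(k^t)$ independent trials. Appendix~\ref{app:main} gives the analysis.

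\begin{theorem}[Main theorem: upper bound]\label{thm:upper}
Let $(t,\lambda)$ be admissible, $z\in\{1,2\}$ and $\alpha>(1+\lambda)^{z/2}$. Then $N_z(k,\alpha)=O(k^t)$, where the constant depends only on $t$, $\lambda$ and $\alpha$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
Both lower bounds use unit weights and a random partition $\sigma$ of $X$. We show that each fixed small set $J$ is unlikely to be $\alpha$-good for $\sigma$. By averaging, every random small set then fails on some fixed partition.

\subsection{Voronoi partitions of the sphere}
For $t>1$ let
\[
\ell(t)=\frac{(t-1)^{t-1}}{t^t},
\]
and let $\ell(1)=1$. This function is continuous on $[1,\infty)$ and satisfies $\ell(t)>1/(et)$.

\begin{theorem}[Main theorem: lower bound]\label{thm:sphere}
Let $t\ge1$, $z\in\{1,2\}$ and $1<\alpha<(1+\ell(t))^{z/2}$. There is $t'>t$ such that $N_z(k,\alpha)>k^{t'}$ for all large $k$. This holds already for unweighted inputs in dimension $O(\log k)$ and for target clusterings that are Voronoi partitions.
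\end{theorem}

We use two standard facts. A \emph{cap of height $a$} is a set $\{x\in S^{d-1}:\ip xu\ge a\}$ with $\|u\|=1$. First, for fixed $a\in(0,1)$, its normalized measure is $\capm(a)=(1-a^2)^{d/2+o(d)}$~\cite{sha59}. Second, for every $n$ there is a set of $n$ points on the sphere such that the fraction of the points in any cap differs from the measure of the cap by $O(\sqrt{d\log n/n})$~\cite{vc71}.

\begin{proof}
By the continuity of $\ell$, it suffices to prove $N_z(k,\alpha)>k^t$ for $t>1$. Define $\gamma,\beta\in(0,1)$ and the dimension by
\[
\gamma^2=\frac1t,\qquad 1-\beta^2=(1-\gamma^2)^t,\qquad d=\left\lceil\frac{2\ln k}{-\ln(1-\gamma^2)}\right\rceil .
\]
Then $\capm(\gamma)=k^{-1+o(1)}$ and $\capm(\beta)=k^{-t+o(1)}$. Fix a small $\zeta>0$. The quantity $k^t\capm(\beta+\zeta)$ is polynomially small in $k$. So we can fix $0<\delta\le\zeta^2/4$ small enough that, as $k\to\infty$,
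\begin{equation}\label{eq:caps}
k\,\capm(\gamma-\delta)\to\infty,\qquad k\,\capm(\gamma+\delta)\to0,\qquad
k^{t+1}\capm(\beta+\zeta)\,\capm(\gamma-\delta)\to0 .
\end{equation}
Let $X\subset S^{d-1}$ be a set of $k^3$ points that approximates the measure of every cap within $o(1/k)$. Draw $u_1,\dots,u_k$ independently and uniformly from the sphere. Let $\sigma$ assign each point to its nearest $u_i$. Fix a set $J$ with $|J|\le k^t$.

Call $x\in X$ \emph{low} if $\max_i\ip x{u_i}<\gamma-\delta$. By the first limit in \eqref{eq:caps}, each point is low with probability $o(1)$. Call cluster $i$ \emph{lucky} if some nonzero $c\in J$ has $\ip{c}{u_i}\ge(\beta+\zeta)\|c\|$. This has probability at most $k^t\capm(\beta+\zeta)$. The points of a cluster that are not low lie in one cap of height $\gamma-\delta$, so they form at most a $2\capm(\gamma-\delta)$ fraction of $X$. By the third limit and Markov's inequality, with probability $1-o(1)$ only $o(|X|)$ points are low or belong to a lucky cluster. Assume that this event occurs.

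If $x$ is in cluster $i$ and is not low, then $\|x-\gamma u_i\|^2\le1-\gamma^2+2\delta$. Low points are within distance $2$ of $\gamma u_i$. Thus
\begin{equation}\label{eq:optsphere}
\opt_z(\sigma)\le\big((1-\gamma^2+2\delta)^{z/2}+o(1)\big)|X| .
\end{equation}

Now take any $C\in J^k$. For a cluster $i$ that is not lucky, write $c_i=\|c_i\|\,y_i$ with
\[
y_i=\kappa_iu_i+\sqrt{1-\kappa_i^2}\;v_i,\qquad \|v_i\|=1,\quad v_i\perp u_i,\quad \kappa_i<\beta+\zeta .
\]
If $c_i=0$, take $\kappa_i=0$. Consider a point $x$ of this cluster that is not low. If $\ip x{v_i}>\zeta$, then the inner product of $x$ with the unit vector in direction $(\gamma-\delta)u_i+\zeta v_i$ is at least $\sqrt{(\gamma-\delta)^2+\zeta^2}\ge\gamma+\delta$. So the points with $\ip x{v_i}>\zeta$ or $\ip x{u_i}>\gamma+\delta$ lie in two caps of height $\gamma+\delta$. By the second limit in \eqref{eq:caps}, these caps contain $o(|X|)$ points in total over all clusters, uniformly in $C$.

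Every remaining point satisfies $\ip x{y_i}\le(\beta+\zeta)(\gamma+\delta)+\zeta\le\beta\gamma+4\zeta$, and therefore $\|x-c_i\|^2\ge1-(\beta\gamma+4\zeta)^2$. With \eqref{eq:optsphere}, this gives
\[
\frac{\cost_z(\sigma,C)}{\opt_z(\sigma)}\ge\left(\frac{1-(\beta\gamma+4\zeta)^2}{1-\gamma^2+2\delta}\right)^{z/2}-o(1).
\]
Finally,
\[
\frac{1-\beta^2\gamma^2}{1-\gamma^2}=1+\gamma^2(1-\gamma^2)^{t-1}=1+\ell(t).
\]
So the ratio exceeds $\alpha$ if $\zeta$ was chosen small enough, and $J$ is $\alpha$-good with probability $o(1)$.
\end{proof}

\subsection{Perfect matchings of the standard basis}

\begin{theorem}\label{thm:pairs}
For every fixed $1<\alpha<3/2$, we have $N_2(k,\alpha)=\Omega(k^2)$.
\end{theorem}

\begin{proof}
Write $\alpha=3/2-3\delta$. Let $X=\{e_1,\dots,e_{2k}\}\subset\R^{2k}$, and let the clusters be the pairs of a uniformly random perfect matching. Each pair has optimal cost $1$.

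Say that $c$ \emph{serves} the pair $\{e_i,e_j\}$ if $\|c\|\le2$ and both coordinates $c(i),c(j)$ exceed $\delta$. A center serves at most $8/\delta^4$ pairs. A center that does not serve a pair has cost at least $3/2-2\delta$ on it. This is clear if $\|c\|>2$. Otherwise, say $c(j)\le\delta$. Then the cost is
\[
2-2c(i)-2c(j)+2\|c\|^2\ge2+\big(2c(i)^2-2c(i)\big)-2\delta\ge\tfrac32-2\delta .
\]
Hence an $\alpha$-good set $J$ must serve at least $2\delta k$ pairs of the matching. Each pair belongs to the matching with probability at most $1/k$. By Markov's inequality, $J$ is $\alpha$-good with probability at most $4|J|/(\delta^5k^2)$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Exponents and thresholds}

\begin{corollary}\label{cor:exp}
Fix $\veps>0$. Let $\veps'=\veps$ for $k$-means and $\veps'=2\veps+\veps^2$ for $k$-median, and assume $\veps'\le1/e$. Then, for all large $k$,
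\[
k^{1/(e\veps')}\le N_z(k,1+\veps)\le O\big(k^{1/(2\veps')+5/2}\big).
\]
\end{corollary}

\begin{proof}
We have $1+\veps=(1+\veps')^{z/2}$. For the lower bound, use Theorem~\ref{thm:sphere} with $t=1/(e\veps')$, for which $\ell(t)>\veps'$. For the upper bound, use Theorem~\ref{thm:upper} in case (III) with $t=\lfloor1/(2\veps')+3/2\rfloor+1$, for which $1/(2t-3)<\veps'$.
\end{proof}

Theorem~7 of~\cite{jk23} gives the total size in the Euclidean case as $\mathrm{poly}(k/\veps)$. Corollary~\ref{cor:exp} shows that the degree of this polynomial must depend on $\veps$, as it does in the construction given there.

\begin{corollary}\label{cor:thresholds}
Fix $\alpha>1$.
\begin{enumerate}
\item[(i)] If $\alpha>2^{z/2}$, then $N_z(k,\alpha)=\Theta(k)$. If $\alpha<2^{z/2}$, then $N_z(k,\alpha)\ge k^{1+\Omega(1)}$.
\item[(ii)] If $\alpha>3/2$, then $N_2(k,\alpha)\le k^{2-\Omega(1)}$. More precisely, $N_2(k,\alpha)=O(k^t)$ for every $t\ge1$ with $t>1/(\alpha-1)$. If $\alpha<3/2$, then $N_2(k,\alpha)=\Omega(k^2)$.
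\item[(iii)] If $13/9<\alpha<3/2$, then $N_2(k,\alpha)=\Theta(k^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, using case (I) for (i) and (ii), and case (II) for (iii). The lower bounds follow from Theorem~\ref{thm:sphere} with $t=1$ and from Theorem~\ref{thm:pairs}.
\end{proof}

So the best $k$-means factor is a discontinuous function of the size exponent $t$. It tends to $3/2$ as $t$ increases to $2$, and its infimum at $t=2$ is at most $13/9$.

\subsection{Covering convex hulls}
Maurey's argument~\cite{pis81} shows that the convex hull of $m$ points in the Euclidean unit ball is covered by $m^{\lceil1/r^2\rceil}$ balls of radius $r$ centered in the hull. Lemma~\ref{lem:fixed} improves the exponent for small $r$.

\begin{corollary}
Fix $r\in(0,1]$. In any dimension, the convex hull of $m$ points in the Euclidean unit ball can be covered by $O(m^{1/(2r^2)+3})$ balls of radius $r$. The constant depends only on $r$.
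\end{corollary}

\begin{proof}
Assume $m\ge2$. Let $t=\lfloor1/(2r^2)+3/2\rfloor+1$ and $\lambda=1/(2t-3)<r^2$. Choose $\eta>0$ with $\sqrt{\lambda+2\eta}+\eta\le r$. By Maurey's bound, the hull has an $\eta$-net of size $m^{\lceil1/\eta^2\rceil}$. Each net point is the mean of a distribution on the $m$ points with variance at most $1$. Take $O(m^t\log m)$ independent copies of the point $y$ from Lemma~\ref{lem:fixed} with $\rho=1$. By a union bound, with positive probability every net point is within distance $\sqrt{\lambda+2\eta}$ of one of them.
\end{proof}

\subsection{Discussion and Open Problems}
For $k$-means, Corollary~\ref{cor:exp} places the leading constant of the exponent in $[1/e,1/2]$. We conjecture that it is $1/e$, so that the sphere is asymptotically the hardest instance. On the sphere, each sample from a cluster makes the next one easier to find. Our analysis does not use this effect, since it draws the final samples independently.

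It is also open how far below $13/9$ the optimal size remains quadratic. Theorem~\ref{thm:sphere} with $t=2$ shows that it is superquadratic below $5/4$. We do not know whether similar intervals occur at larger integer exponents, or for $k$-median.

\appendix

\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:free}}\label{app:scale}
Choose $\delta\le1/2$, a power of two, with $(\sqrt\lambda+10\delta)^2\le\lambda+\eta$. Define the integer $L$ by $2^L=8/\delta^2$. We may assume $m\ge2$.

\emph{Nets.} Construct nested sets $P_{i+1}\subseteq P_i\subseteq P$ for $i\in\mathbb Z$ as follows. When $2^i$ is at least the diameter of $P$, let $P_i$ be one fixed point. Going downwards, extend $P_{i+1}$ to a maximal set $P_i$ with pairwise distances greater than $2^i$. Every point of $P$ is then within distance $2^i$ of $P_i$. Let $P_i'$ consist of the points of $P_i$ that have another point of $P_i$ within distance $2^{i+L}$, and let $m_i=|P_i'|$.

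Each point of $P_i'\cap P_{i+L+1}$ has such a neighbor in $P_i\setminus P_{i+L+1}$. Two of these points cannot share a neighbor, because their distance exceeds $2^{i+L+1}$. So $m_i\le2|P_i\setminus P_{i+L+1}|$. A point of $P$ lies in $P_i\setminus P_{i+L+1}$ for at most $L+1$ values of $i$. Hence
\[
\sum_im_i^t\le m^{t-1}\sum_im_i\le2(L+1)\,m^t .
\]

\emph{The random point.} With probability $1/2$, output a uniform point of $P$. Otherwise choose $i$ with probability proportional to $m_i^t$, and apply Lemma~\ref{lem:fixed} to $P_i'$ with scale $\rho_i=2^{i+2}/\delta$ and accuracy $\delta^2$.

\emph{Analysis.} Fix $\nu$. If $V=0$, then $\theta\in P$ and the uniform choice suffices. Otherwise take $i$ with $2^i\le\delta\sqrt V<2^{i+1}$, so that $2\sqrt V<\rho_i\le4\sqrt V$. Condition $\nu$ on the event $\|x-\theta\|\le\sqrt V/\delta$. This event has probability at least $1-\delta^2$, and conditioning on it does not increase $\E\|x-\theta\|^2$. Then move each point to its nearest point in $P_i$. By (F2) and (F3), the mean $\theta'$ and variance $V'$ of the resulting distribution $\nu'$ satisfy
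\[
\|\theta'-\theta\|\le3\delta\sqrt V,\qquad \sqrt{V'}\le(1+\delta)\sqrt V\le\rho_i .
\]
The support of $\nu'$ has diameter at most $4\sqrt V/\delta<2^{i+L}$. If the support is a single point, then $\theta'\in P$, and we output $\theta'$ with probability at least $1/(2m)$. Otherwise the support lies in $P_i'$. In that case, with probability at least
\[
\frac12\cdot\frac{m_i^t}{2(L+1)m^t}\cdot p_0\,m_i^{-t}=\frac{p_0}{4(L+1)}\,m^{-t},
\]
the output satisfies $\|y-\theta'\|^2\le\lambda(1+\delta)^2V+32\delta^2V$. Since $\lambda\le1$, in both cases $\|y-\theta\|\le(\sqrt\lambda+10\delta)\sqrt V$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}
Fix a small $\delta\in(0,1)$. The constants in the terms $O(\delta)$ below are absolute. Let $n_0=\lceil12/\delta^3\rceil$. Each trial draws $m=\lceil8n_0k/\delta^3\rceil$ points from $\pi$ and applies Lemma~\ref{lem:free} to them with $\eta=\delta$.

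Fix an assignment $\sigma$, and note that $\Phi\le\opt_z(\sigma)$. For cluster $i$, let
\[
\cost_i(y)=\sum_x\sigma(x,i)\|x-y\|^z,\qquad o_i=\min_y\cost_i(y),\qquad M_i=o_i+\Phi/k .
\]
Then $\sum_io_i=\opt_z(\sigma)$ and $\sum_iM_i\le2\,\opt_z(\sigma)$.

\emph{Step 1: a fallback center.} Let $c_i^*$ be an optimal center of cluster $i$, and let $c_i'$ be its nearest point in $A$. Every $x$ satisfies $\|x-c_i'\|\le2\|x-c_i^*\|+D(x)$. Therefore
\begin{equation}\label{eq:fallback}
\cost_i(c_i')\le8o_i+2\sum_x\sigma(x,i)D(x)^z,
\qquad
\sum_i\cost_i(c_i')\le10\,\opt_z(\sigma).
\end{equation}
This center has cost zero if the cluster has weight zero or $M_i=0$. For Steps 2--4, fix any other cluster $i$, and write $M=M_i$ and $W=\sum_x\sigma(x,i)$.

\emph{Step 2: reduction to a mean.} If $z=2$, let $\omega(x)=\sigma(x,i)$ and $\bar o=o_i$, and let $\theta$ be the $\omega$-weighted mean. If $z=1$, let $\gamma=\delta M/W$, and let $\theta$ minimize $\sum_x\sigma(x,i)\sqrt{\|x-\theta\|^2+\gamma^2}$. Call the minimum value $\bar o$, and put
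\[
\omega(x)=\frac{\sigma(x,i)}{\sqrt{\|x-\theta\|^2+\gamma^2}} .
\]
The gradient vanishes at $\theta$, so $\theta$ is again the $\omega$-weighted mean.

In both cases let $H=\sum_x\omega(x)$ and $\nu=\omega/H$. The variance $V$ of $\nu$ satisfies $HV\le\bar o\le o_i+\delta M\le2M$. By (F1), and by Cauchy--Schwarz when $z=1$, every $y$ satisfies
\begin{equation}\label{eq:major}
\cost_i(y)\le\bar o^{\,1-z/2}\big(\bar o+H\|y-\theta\|^2\big)^{z/2},
\end{equation}
where the first factor is $1$ for $z=2$. Moreover,
\begin{equation}\label{eq:density}
\nu(x)\le\frac{2w(x)}{\delta W}.
\end{equation}
This is clear for $z=2$. For $z=1$ it follows from $\omega(x)\le w(x)/\gamma$ and $H\ge W^2/\bar o\ge W^2/(2M)$, where the bound on $H$ is again Cauchy--Schwarz.

\emph{Step 3: bounded density.} Move every point $x$ with $D(x)^z\le\delta^2M/W$ to its nearest point in $A$. This turns $\nu$ into a distribution $\tilde\nu$ with mean $\tilde\theta$ and variance $\tilde V$. The sum of $\omega(x)D(x)^2$ over the moved points is at most $\delta^2M$ if $z=2$, and at most $(W/\gamma)(\delta^2M/W)^2=\delta^3M$ if $z=1$. By (F3),
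\begin{equation}\label{eq:move}
\sqrt H\,\|\tilde\theta-\theta\|\le\delta\sqrt M,\qquad
\sqrt{H\tilde V}\le\sqrt{\bar o}+\delta\sqrt M .
\end{equation}
A point that is not moved has $1/W<D(x)^z/(\delta^2M)\le kD(x)^z/(\delta^2\Phi)$. With \eqref{eq:density}, this gives
\[
\tilde\nu(x)\le\frac{4k}{\delta^3}\,\pi(x).
\]
The same bound holds for $x\in A$, since there $\pi(x)\ge1/(2k)$.

\emph{Step 4: one trial.} For the analysis only, accept each draw $x$ from $\pi$ with probability $\delta^3\tilde\nu(x)/(4k\pi(x))$, and imagine that the draws continue forever. The accepted points are independent samples from $\tilde\nu$. Let $\hat\nu$ be the empirical distribution of the first $n_0$ of them, with mean $\hat\theta$ and variance $\hat V$. We have the following three estimates.
\begin{itemize}
\item Since $\E\hat V\le\tilde V$, we have $\hat V\le(1+\delta)\tilde V$ with probability at least $\delta/2$.
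\item Since $\E\|\hat\theta-\tilde\theta\|^2=\tilde V/n_0$, we have $\|\hat\theta-\tilde\theta\|^2\le\delta^2\tilde V$ except with probability at most $1/(n_0\delta^2)$.
\item The expected number of accepted points among the first $m$ draws is at least $2n_0$. By Chebyshev's inequality, $\hat\nu$ is supported on the pool except with probability at most $2/n_0$.
\end{itemize}
All three events hold together with probability at least $\delta/4$. Conditioned on any such outcome, Lemma~\ref{lem:free} gives $\|y-\hat\theta\|^2\le(\lambda+\delta)\hat V$ with probability at least $p_1m^{-t}$. The triangle inequality, \eqref{eq:move} and $\bar o\le2M$ then give $H\|y-\theta\|^2\le\lambda\bar o+O(\delta)M$. By \eqref{eq:major},
\begin{equation}\label{eq:success}
\cost_i(y)\le(1+\lambda)^{z/2}\,o_i+O(\delta)M_i .
\end{equation}
So one trial satisfies \eqref{eq:success} with probability at least $\delta p_1m^{-t}/4$.

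\emph{Step 5: all clusters.} Run $\lceil4m^t\ln(1/\delta)/(\delta p_1)\rceil=O(k^t)$ trials. For each cluster, the probability that no trial satisfies \eqref{eq:success} is at most $\delta$. Such clusters use their fallback centers. By \eqref{eq:fallback}, their expected total cost is at most $10\delta\,\opt_z(\sigma)$. With probability at least $0.99$ it is at most $1000\delta\,\opt_z(\sigma)$. Summing \eqref{eq:success} over the other clusters shows that $J$ is then $\big((1+\lambda)^{z/2}+O(\delta)\big)$-good for $\sigma$. For small enough $\delta$, this factor is at most $\alpha$. \qed

\end{document}
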